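# Renormalization of time in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional regression, the randomness of a finite training set can be absorbed into a renormalized ridge $\kappa(\lambda)$. We ask what the same renormalization does to training time. For gradient flow on Gaussian data, it turns time into a random clock: the inverse of the subordinator with Laplace exponent $\kappa$. At every finite size each eigenmode has an exact clock, and its expected test error is a positive mixture of its infinite-data errors. The underlying identity also bounds the expected test error of early stopping by $16/e^2$ times that of matched ridge regression, for every covariance, target and sample size. When the spectrum has a high-dimensional limit, all modes share one clock, the running maximum of an explicit Lévy process. For this limiting clock we prove that the renormalization group flow in the dataset size is irreversible. As data are removed at fixed mean effective time, the clock increases in convex order from a constant to an exponential variable, and the mean predictor moves monotonically from ideal early stopping to ridge regression. Finally, for infinitely wide deep linear Gaussian features with normalizable power-law spectra, trained on the population loss, the late-time clock is inverse stable. Weight structure then changes the exponent of the loss curve, and all nonzero targets of finite norm share one exponent.

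## I. Introduction

A model trained on unlimited data follows a loss curve set by its task. A model trained on $P$ examples follows that curve for a while, then slows down and may overfit. One would like a rule that produces the second curve from the first.

For ridge regression such a rule is known. Atanasov, Zavatone-Veth, and Pehlevan (2024), hereafter AZP, organize the theory around the replacement of the ridge $\lambda$ by $\kappa=\lambda S$, where $S$ is the $S$-transform of the noise in the empirical covariance. On average, ridge regression on finite data is ridge regression on infinite data with penalty $\kappa$. They also point out that changing $P$ at fixed $\kappa$ resembles a renormalization group flow.

Most models, however, are regularized by stopping training. What is the renormalized training time, and where does the flow take it? Our answer rests on three observations.

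1. **Renormalized time is random.** The function $\kappa(\lambda)$ is the Laplace exponent of an increasing process, whose inverse is a clock that runs and pauses at random.
2. **Ridge regression is a fixed point.** It averages gradient flow over an exponential stopping time, and every such clock maps exponential times to exponential times.
3. **Early stopping flows to this fixed point.** The flow is monotone for every limiting spectrum.

### A. Review of Gradient Flow in Linear Models

Asymptotic training curves have been computed by linear pencils (Bodin and Macris, 2022), dynamical mean field theory (Bordelon et al., 2024), and deterministic equivalence (Paquette et al., 2024; Atanasov et al., 2025). Cheng (2026) proves dimension-free approximations for spectral filters, including gradient flow. Our limiting error formula is the time-domain form of the two-point equivalent of Atanasov et al. (2025). What we add is its probabilistic structure, an exact counterpart at finite size, and the inequalities that follow. Biane (1998) showed that free subordination acts on eigenvalues through a Markov kernel. The kernel studied here acts on time.

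The identity expressing ridge regression as an exponential average of gradient flow is classical. Jolakoski (2026) develops it for algorithms with imposed random resets. Our algorithm is deterministic given the data, and the clock is induced by the data.

Ali et al. (2019) proved that gradient flow at $t=1/\lambda$ has at most $1.69$ times the estimation risk of ridge regression. Their comparison of out-of-sample errors requires averaging over a spherical prior on the target. Wu et al. (2025) treat fixed targets under sub-Gaussian assumptions, with an unspecified constant.

### B. Overview and Contributions

Section II introduces random clocks. Section III gives the exact representation for Gaussian data of any size and covariance (Theorem 1). It yields a comparison with ridge regression for fixed targets, with the explicit constant $16/e^2$ (Corollary 1). Section IV identifies the common clock in the high-dimensional limit at fixed time (Theorem 2).

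Section V contains the main result, the irreversibility of the flow for this limiting clock (Theorem 3). It orders the mean predictor and the bias. We make no such claim for the variance.

Section VI treats infinitely wide linear Gaussian features with normalizable power-law spectra and infinite data (Theorem 4). Zavatone-Veth and Pehlevan (2023) found that such weight structure leaves the target-averaged exponent in $P$ unchanged. We show that it changes the exponent in time, and compute the prefactor.

## II. Random Clocks

A **subordinator** is a nondecreasing process $V_s$ with independent stationary increments, which we allow to jump to infinity. It is specified by its **Laplace exponent**:

$$
\mathbb E e^{-\lambda V_s}=e^{-s\kappa(\lambda)},\qquad \kappa(\lambda)=b\lambda+\int_{(0,\infty]}(1-e^{-\lambda u})\,\Lambda(du).
$$

We call $\tau_t=\inf\{s:V_s>t\}$ the **clock** with exponent $\kappa$. A jump of $V$ is a **pause** of the clock, and $\Lambda$ gives the rate of pauses of each length.

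We write $\tau\le_{\rm cx}\tau'$ for the **convex order**: $\mathbb E\phi(\tau)\le\mathbb E\phi(\tau')$ for all convex $\phi$. For nonnegative variables with equal means, it suffices to check $\phi(s)=(s-a)_+$ with $a\ge0$. Throughout, $\mathbf e$ is an independent exponential variable of mean one. The following facts are standard.

**Lemma 1.** *Let $\kappa\not\equiv0$ and $U(t)=\mathbb E\tau_t$. Then $\tau_{\mathbf e/\lambda}$ has the law of $\mathbf e/\kappa(\lambda)$, so that*

$$
\lambda\int_0^\infty e^{-\lambda t}\,\mathbb E e^{-\eta\tau_t}\,dt=\frac{\kappa(\lambda)}{\kappa(\lambda)+\eta}.\tag{1}
$$

*Moreover, $U(t)\le_{\rm cx}\tau_t\le_{\rm cx}U(t)\,\mathbf e$.*

*Proof.* We have $\mathbb P(\tau_t\ge s)=\mathbb P(V_s\le t)$. At $t=\mathbf e/\lambda$ this equals $e^{-s\kappa(\lambda)}$. The lower bound in convex order is Jensen's inequality.

Independence of increments gives $\mathbb P(\tau_t\ge a+s)\le\mathbb P(\tau_t\ge a)\,\mathbb P(\tau_t\ge s)$. Integrating over $s$ shows that $F(a)=\mathbb E(\tau_t-a)_+$ satisfies $F\le-UF'$. Hence $F(a)\le Ue^{-a/U}=\mathbb E(U\mathbf e-a)_+$. ∎

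## III. Gradient Flow at Finite Size

### A. Setup and Motivation

The design matrix $X\in\mathbb R^{P\times N}$ has independent rows with law $\mathcal N(0,\Sigma)$. The labels are $y=X\bar w+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$. We work in a basis where $\Sigma=\mathrm{diag}(\eta_1,\dots,\eta_N)$ with $\eta_i>0$. The columns of $X$ are then $\sqrt{\eta_i}\,g_i$ for independent standard Gaussian vectors $g_i$. Put $\hat\Sigma=X^\top X/P$ and $K=XX^\top/P$.

A **filter** is a $C^1$ function on $[0,\infty)$ with bounded derivative, $f(0)=1$ and $f(\infty)=0$. Writing $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$, we define

$$
\hat w=-f[\hat\Sigma,0]\,X^\top y/P,\qquad E_g[f]=\mathbb E\,\|\Sigma^{1/2}(\hat w-\bar w)\|^2 .
$$

Ridge regression has $f(x)=\lambda/(x+\lambda)$. Gradient flow from zero has $f(x)=e^{-tx}$, and we denote its error by $E_g(t)$.

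It is convenient to treat the noise as a mode with index $0$ and eigenvalue $\eta_0=0$, so that $\epsilon=\sigma_\epsilon g_0$. Put $\mu_0=\sigma_\epsilon^2$ and $\mu_i=\eta_i\bar w_i^2$. The loss curve on infinite data is

$$
\mathcal L(s)=\sum_{i\ge0}\mu_ie^{-2\eta_is}.
$$

### B. Derivation

Let $K_i=K-\eta_ig_ig_i^\top/P$, and define the renormalized ridge seen by mode $i$:

$$
\kappa_i(\lambda)=\frac{P}{g_i^\top(K_i+\lambda)^{-1}g_i}.
$$

The reciprocal of a nonzero Stieltjes function is the Laplace exponent of a subordinator (Schilling et al., 2012, Theorem 7.3). Thus, given the data, $\kappa_i$ defines a clock $\tau^{(i)}$. It does not involve $\eta_i$ or the target.

**Theorem 1.** *For every $N$, $P$, $\Sigma$ and $t\ge0$, the matrix $\mathbb Ee^{-t\hat\Sigma}$ is diagonal, and*

$$
(e^{-t\hat\Sigma})_{ii}=\mathbb E\big[e^{-\eta_i\tau^{(i)}_t}\,\big|\,X\big].
$$

*There are finite positive measures $M^{(i)}_t$, depending only on $P$, $t$ and $(\eta_j)_{j\ne i}$, such that for every target and noise level*

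$$
\boxed{E_g(t)+\sigma_\epsilon^2=\sum_{i\ge0}\mu_i\int e^{-2\eta_is}\,M_t^{(i)}(ds).}
$$

*Proof.* Let $\rho_i$ be the spectral measure of $\hat\Sigma$ at the basis vector $e_i$, and let $\rho_0=\delta_0$. We have $\lambda(\hat\Sigma+\lambda)^{-1}=I-X^\top(K+\lambda)^{-1}X/P$. The Sherman–Morrison formula then gives

$$
\int\frac{\lambda}{y+\lambda}\,\rho_i(dy)=\frac{\kappa_i(\lambda)}{\kappa_i(\lambda)+\eta_i}.\tag{2}
$$

Comparison with (1) proves the formula for $h_i(t):=\int e^{-ty}\rho_i(dy)$. Changing the sign of one column of $X$ shows that $\mathbb Ef(\hat\Sigma)$ and $\mathbb Ef(\hat\Sigma)\Sigma f(\hat\Sigma)$ are diagonal. The modes therefore contribute separately to the error.

Let $X_{-i}$ be $X$ with column $i$ set to zero, and $X_{-0}=X$. Let $(x_a,v_a)$ be the eigenpairs of $X_{-i}^\top X_{-i}/P$ with $x_a>0$. Given $X_{-i}$, the variables $\xi_a=g_i^\top X_{-i}v_a/\sqrt{Px_a}$ are independent standard Gaussians. For $i\ge1$,

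$$
(\hat\Sigma-x_a)v_a=\sqrt{\eta_ix_a/P}\;\xi_a\,e_i .
$$

Multiplying by $e_i^\top f[\hat\Sigma,x_a]$ computes $e_i^\top f(\hat\Sigma)v_a$. Vectors orthogonal to $e_i$ and to all the $v_a$ lie in the kernel of $\hat\Sigma$. Hence

$$
f(\hat\Sigma)e_i=e_i\int f\,d\rho_i+\sum_av_a\sqrt{\eta_ix_a/P}\;\xi_a\int f[x_a,y]\,\rho_i(dy).
$$

By (2), $\rho_i$ is unchanged when any $\xi_a$ changes sign. Averaging over these signs removes every cross term in the squared $\Sigma$-norm, although the $v_a$ are not orthogonal in that norm. With

$$
W_i=\frac1P\sum_a x_a\,\xi_a^2\,(v_a^\top\Sigma v_a)\,\delta_{x_a},
$$

we obtain, for every filter,

$$
\boxed{E_g[f]+\sigma_\epsilon^2=\sum_{i\ge0}\mu_i\,\mathbb E\left[\Big(\int f\,d\rho_i\Big)^2+\int\Big(\int f[x,y]\,\rho_i(dy)\Big)^2W_i(dx)\right].}\tag{3}
$$

The term $i=0$ is $\sigma_\epsilon^2$ plus the usual noise variance $\sigma_\epsilon^2P^{-1}\mathbb E\operatorname{Tr}(\Sigma\hat\Sigma f[\hat\Sigma,0]^2)$.

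For gradient flow, $-f[x,y]=\int_0^te^{-xu}e^{-y(t-u)}du$. With $\psi_i(u)=\int e^{-xu}W_i(dx)$, the bracket in (3) becomes

$$
h_i(t)^2+\int_0^t\!\!\int_0^t\psi_i(u+u')\,h_i(t-u)\,h_i(t-u')\,du\,du'.\tag{4}
$$

For a function $\psi\ge0$ and two independent copies $\tau,\tau'$ of a clock, define

$$
M_t=\mathrm{Law}\Big(\frac{\tau_t+\tau'_t}2\Big)+\int_0^t\!\!\int_0^t\psi(u+u')\,\mathrm{Law}\Big(\frac{\tau_{t-u}+\tau'_{t-u'}}2\Big)du\,du'.\tag{5}
$$

Let $M_t^{(i)}$ be the data average of (5) for $\psi_i$ and $\tau^{(i)}$. Its mass is at most $1+t^2\operatorname{Tr}\Sigma^2/P$, and (4) gives the claim. ∎

### C. Early Stopping versus Ridge Regression

**Corollary 1.** *If two filters satisfy $|f'|\le-C\tilde f'$, then $E_g[f]\le C^2E_g[\tilde f]$ in every Gaussian model of Sec. III.A. In particular,*

$$
\boxed{E_g(t)\le\frac{16}{e^2}\,E_g^{\rm ridge}(\lambda=1/t).}
$$

*The same holds for any test covariance commuting with $\Sigma$. Over that larger class the constant $16/e^2$ is optimal.*

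*Proof.* Integration gives $|f|\le C\tilde f$ and $|f[x,y]|\le-C\tilde f[x,y]$. Subtract $\sigma_\epsilon^2$ from both sides of (3) and compare term by term. For the two filters in question, $C=\sup_{x\ge0}(1+x)^2e^{-x}=4/e$. For a commuting test covariance, repeat the derivation in a common eigenbasis. Only the nonnegative weights change.

For optimality take $N=2$, $\Sigma=I/t$, $\bar w=e_1$, no noise, and test covariance $e_2e_2^\top$. Then $f(\hat\Sigma)_{21}=\hat\Sigma_{21}f[y_1,y_2]$, where $y_1,y_2$ are the eigenvalues of $\hat\Sigma$. As $P\to\infty$, $P$ times the error tends to $f'(1/t)^2/t^2$. The ratio for the two filters is $16/e^2$. ∎

The bound also applies to linear random feature models, with or without Gaussian feature noise. Given the feature matrix, features and labels are jointly Gaussian, and the unrepresentable part of the target adds the same constant to both errors.

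When the test covariance equals $\Sigma$, we do not know the optimal constant. It is at most $16/e^2<2.17$. It exceeds $1.68$, as one sees by taking $\bar w=0$, $N=1$, $\eta_1=1.79/t$ and $P\to\infty$.

## IV. The High-Dimensional Clock

### A. Setup and Motivation

Let $N$ and $\Sigma$ depend on $P$. We assume that, for every $\kappa>0$,

$$
\frac1P\operatorname{Tr}\Sigma(\Sigma+\kappa)^{-1}\to\frac{d(\kappa)}p,\qquad d(\kappa)=\int\frac{\eta}{\eta+\kappa}\,\nu(d\eta)<\infty,\tag{6}
$$

where $\nu$ is a nonzero measure on $(0,\infty)$. Varying $p>0$ at fixed $\nu$ changes the amount of data. Neither $N/P$ nor $\|\Sigma\|$ needs to stay bounded. The renormalized ridge $\kappa_p(\lambda)$ is the largest root of

$$
\lambda=\kappa-\frac1p\int\frac{\kappa\eta}{\kappa+\eta}\,\nu(d\eta).\tag{7}
$$

Let $J$ be the driftless subordinator with jump density $j(z)=\int\eta^2e^{-\eta z}\nu(d\eta)$, and set

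$$
Y_t=t-J_{t/p}.
$$

Thus $Y$ advances at unit speed, while each mode $i$ sets it back, at rate $\eta_i/P$, by an exponential amount of mean $1/\eta_i$.

The right side of (7) is $\log\mathbb Ee^{\kappa Y_1}$. For a Lévy process without upward jumps, the first-passage times form a subordinator whose exponent is the largest root of this equation (Bertoin, 1996, Theorem VII.1). The clock with exponent $\kappa_p$ is therefore

$$
\boxed{\tau_t=\sup_{u\le t}Y_u.}\tag{8}
$$

### B. Averaging Over Data

**Theorem 2.** *Assume (6) and fix $0<t<\infty$. The pause measure of the clock (8) has a density $\psi$ on $(0,\infty)$. Define $M_t$ by (5). As $P\to\infty$,*

$$
\sup_i\,\mathbb E\left|\frac{(e^{-t\hat\Sigma})_{ii}}{\mathbb Ee^{-\eta_i\tau_t}}-1\right|\to0,
$$

*and, uniformly over all targets and noise levels,*

$$
\boxed{E_g(t)+\sigma_\epsilon^2=(1+o(1))\int\mathcal L(s)\,M_t(ds).}
$$

The proof is in Appendix A. Because (3) is built from positive measures, it needs resolvent estimates only at real positive ridge.

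The mean predictor is thus the infinite-data predictor averaged over the time $\tau_t$. The first term of (5) gives the squared bias and the irreducible noise. The second gives the variance, which comes entirely from pauses of finite length.

To compare with known formulas, let $h(t)=\mathbb Ee^{-\eta\tau_t}$ and extend (4) to two times:

$$
C^p_\eta(t,t')=h(t)h(t')+\int_0^t\!\!\int_0^{t'}\psi(u+u')\,h(t-u)\,h(t'-u')\,du'\,du .
$$

At independent exponential times of rates $\lambda_1,\lambda_2$, Eq. (1) shows that its mean is

$$
\frac{\kappa_1-\kappa_2}{\lambda_1-\lambda_2}\cdot\frac{\kappa_1\kappa_2}{(\kappa_1+\eta)(\kappa_2+\eta)},\qquad\kappa_{1,2}=\kappa_p(\lambda_{1,2}).\tag{9}
$$

This is the two-point equivalent. At $\lambda_1=\lambda_2$ it reduces to the ridge formula of AZP, whose factor $1/(1-\gamma)$ is $\kappa_p'(\lambda)$.

### C. Examples

For $\Sigma=I$ and $N/P\to q$, the clock measures the idle time of an M/M/1 queue with load $q$. The pauses are the busy periods. They have finite mean when $q<1$. At $q=1$ their mean diverges, which is the double descent peak. When $q>1$ the clock eventually stops, at an exponential reading with rate $\kappa(0)=q-1$.

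For $\eta_k=k^{-\alpha}$ with $\alpha>1$ and $N/P\to\infty$, condition (6) holds when time is measured in units of $P^\alpha$. The process $J$ is then stable with index $1-1/\alpha$.

## V. Irreversibility of the Renormalization Group Flow

### A. Setup and Motivation

The flow of AZP changes the amount of data while holding $\kappa$ fixed. By Lemma 1, this holds the **mean effective time** $1/\kappa$ fixed. For ridge regression the whole law of the effective time is then constant along the flow.

We apply the same prescription to early stopping. Write $\tau^p$ for the clock (8) and $U_p(t)=\mathbb E\tau_t^p$. As $p$ varies, we adjust $t$ so that $U_p(t)=s$.

**Theorem 3.** *Let $\nu$ be any measure as in (6). Fix $s>0$ and put $p_*=d(1/s)$. For each $p>p_*$ there is a unique finite $t(p)$ with $U_p(t(p))=s$. The effective times $T_p=\tau^p_{t(p)}$ satisfy*

$$
\boxed{s\ \le_{\rm cx}\ T_{p'}\ \le_{\rm cx}\ T_p\ \le_{\rm cx}\ s\,\mathbf e\qquad(p_*<p<p').}
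$$

*In distribution, $T_p\to s$ as $p\to\infty$ and $T_p\to s\,\mathbf e$ as $p\downarrow p_*$.*

As data are removed, the mean residual $\mathbb Ee^{-\eta T_p}$ of every mode therefore increases from $e^{-\eta s}$ to $1/(1+\eta s)$. For every target, the squared bias increases from that of ideal early stopping to that of ridge regression with $\kappa=1/s$. Likewise $\operatorname{Var}(T_p)/s^2$ increases from $0$ to $1$. These monotone quantities are what we mean by irreversibility, by analogy with the $c$-theorem (Zamolodchikov, 1986).

### B. Composing Clocks

For $p<p'$, Eq. (7) gives

$$
\kappa_p(\lambda)=\kappa_{p'}(\lambda'),\qquad\lambda'=\frac p{p'}\,\lambda+\Big(1-\frac p{p'}\Big)\kappa_p(\lambda).\tag{10}
$$

The function $\lambda'$ is itself a Laplace exponent, with unit drift. Let $\theta$ be its clock, independent of $\tau^{p'}$. By Lemma 1, $\tau^p_t$ and $\tau^{p'}_{\theta_t}$ have the same law at $t=\mathbf e/\lambda$ for every $\lambda$. Both are continuous in $t$, so uniqueness of Laplace transforms gives

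$$
\tau^p_t\overset{d}{=}\tau^{p'}_{\theta_t}\quad\text{for every }t.\tag{11}
$$

Removing data thus has the same effect on the mean predictor as randomizing the stopping time. This alone does not give convex order, because the random time is fed into a second random clock. We need a further property of the clock (8).

### C. A Monotonicity Lemma

**Lemma 2.** *For the clock (8) and each $a\ge0$, there is a convex function $\Phi_a$ such that $\mathbb E(\tau_t-a)_+=\Phi_a(U(t))$. The function $U$ is continuous and strictly increasing.*

*Proof.* The path $\tau$ is Lipschitz, and $Y'=1$ almost everywhere. At almost every time where $Y=\tau$, the nonnegative function $\tau-Y$ has zero derivative. Where $Y<\tau$, the right derivative of $\tau$ vanishes. Hence $d\tau_t=\mathbf 1\{Y_t=\tau_t\}\,dt$. Reversing the increments of $Y$ on $[0,u]$ gives

$$
\mathbb E(\tau_t-a)_+=\int_0^tm_u[a,\infty)\,du,\qquad m_u(\cdot)=\mathbb P\Big(Y_u\in\cdot\,,\ \inf_{v\le u}Y_v\ge0\Big).
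$$

The survival probability $m_u[0,\infty)$ is nonincreasing and supermultiplicative in $u$. It is positive for small $u$ because $\tau\not\equiv0$, and so it is always positive. This proves the claim about $U$. It remains to show that

$$
u\mapsto\frac{m_u[a,\infty)}{m_u[0,\infty)}\quad\text{is nondecreasing},\tag{12}
$$

since this ratio is the slope of $\Phi_a$.

We use the **hazard rate order** (Shaked and Shanthikumar, 2007). Ferrari and Rolla (2015) use a related monotonicity argument for conditioned Markov chains. For finite measures on $\mathbb R$, write $m\preceq m'$ if

$$
m[a,\infty)\,m'[a',\infty)\ge m[a',\infty)\,m'[a,\infty)\qquad\text{for all }a\le a'.
$$

This relation is preserved by translation, by restriction to $[0,\infty)$, and by weak limits.

*Step 1.* Suppose $m\preceq m'$, and let $\phi,r$ be bounded, nonnegative and nondecreasing. We claim that

$$
\int\phi\,dm\int r\phi\,dm'\ \ge\ \int r\phi\,dm\int\phi\,dm'.\tag{13}
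$$

By linearity and limits it suffices to take $r=\mathbf 1_{[b,\infty)}$. If $m[b,\infty)=0$ or $m'=0$, there is nothing to prove. Otherwise normalize so that $m[b,\infty)=m'[b,\infty)=1$. Then $m'[a,\infty)\ge m[a,\infty)$ for $a\ge b$, and $m'[a,b)\le m[a,b)$ for $a\le b$. Passing from $m$ to $m'$ therefore increases the integral of $\phi$ over $[b,\infty)$ and decreases its integral over $(-\infty,b)$. This proves (13).

*Step 2.* Let $D\ge0$ have a distribution function $F$ that is concave on $[0,\infty)$. Convolution with the law of $-D$ turns the tail $m[a,\infty)$ into $\int F(x-a)\,m(dx)$. Since $F$ is log-concave, the ratio $F(x-a')/F(x-a)$ is nondecreasing in $x$ for $a\le a'$, with $0/0=0$. By (13), this convolution preserves $\preceq$.

*Step 3.* The jump density $j$ is decreasing. The variable $J_v$ is a weak limit of sums of $n$ independent variables, each with density $(v/n)\min(j,b_n)$ on $(0,\infty)$ and its remaining mass at zero, where $b_n\to\infty$ slowly. Step 2 applies to each summand. Hence convolution with the law of any increment of $Y$ preserves $\preceq$.

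*Step 4.* Fix $u<u'$. Since $m_{u'-u}$ is supported on $[0,\infty)$, we have $\delta_0\preceq m_{u'-u}$. Convolve both measures with the law of $Y_{u/2^k}$, restrict to $[0,\infty)$, and repeat this $2^k$ times. The order is preserved throughout. As $k\to\infty$, right-continuity of $Y$ shows that the resulting measures decrease to $m_u$ and $m_{u'}$. Thus $m_u\preceq m_{u'}$, which contains (12). ∎

### D. Proof of Theorem 3

The function $U_p$ increases from $0$ to $1/\kappa_p(0)$. By (7), $\kappa_p(0)<1/s$ exactly when $p>p_*$. This gives the existence and uniqueness of $t(p)$. The two outer inequalities come from Lemma 1.

For the middle inequality, take $\Phi_a$ from Lemma 2 at $p'$. By (11), $\mathbb EU_{p'}(\theta_{t(p)})=s$. Jensen's inequality gives

$$
\mathbb E(T_p-a)_+=\mathbb E\,\Phi_a\big(U_{p'}(\theta_{t(p)})\big)\ge\Phi_a(s)=\mathbb E(T_{p'}-a)_+ .
$$

As $p\to\infty$, the bounds $t-J_{t/p}\le\tau_t^p\le t$ imply $t(p)\to s$ and $T_p\to s$. As $p\downarrow p_*$, we have $\kappa_p(0)\to1/s$. The variable $\tau^p_\infty$ is exponential with rate $\kappa_p(0)$ and is at least $T_p$. Their difference has mean $1/\kappa_p(0)-s\to0$, so $T_p\to s\,\mathbf e$. ∎

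### E. Averaged Iterates and Double Descent

Composition of clocks also has a consequence for the full error. Average the iterates with weights given by the law of a finite random time $\Theta$. The bilinear extension of the limiting error formula is $\mathcal E_p[\Theta]=\sum_i\mu_i\,\mathbb EC^p_{\eta_i}(\Theta,\Theta')$, where $\Theta'$ is an independent copy.

**Corollary 2.** *For every spectrum, target and noise level, the limiting quantity $\inf_\Theta\mathcal E_p[\Theta]$ is nonincreasing in $p$.*

*Proof.* Let $\tilde C(t,t')=\mathbb EC^{p'}_\eta(\theta_t,\theta'_{t'})$ for independent copies $\theta,\theta'$. By (9), the transforms of $C^p_\eta$ and $\tilde C$ differ by the factor $(\lambda_1'-\lambda_2')/(\lambda_1-\lambda_2)$. Inverting with (10), and writing $\psi_p$ for the pause density at $p$,

$$
C_\eta^p(t,t')=\tilde C(t,t')+\Big(1-\frac p{p'}\Big)\int_0^t\!\!\int_0^{t'}\psi_p(u+u')\,\tilde C(t-u,t'-u')\,du'\,du .
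$$

The last term is nonnegative, so $\mathcal E_p[\Theta]\ge\mathcal E_{p'}[\theta_\Theta]$. ∎

For exponential $\Theta$ this argument gives the monotonicity of optimally tuned ridge regression, due to Patil and Du (2023).

## VI. Deep Linear Random Features

### A. Setup and Motivation

Random layers also renormalize the ridge, so they have clocks of their own. We consider the deep structured model of AZP at infinite width and with infinite data.

Fix $L\ge1$ and let $\Sigma_\ell=\mathrm{diag}(k^{-\alpha_\ell})_{k\ge1}$, with $\alpha_\ell>1$ for $0\le\ell\le L$. Here $\Sigma_0$ is the data covariance, with eigenvalues $\eta_k$, and the others are weight covariances. For independent infinite standard Gaussian arrays $Z_\ell$, put

$$
B_L=\Sigma_0^{1/2}Z_1\Sigma_1^{1/2}\cdots Z_L\Sigma_L^{1/2},\qquad H_L=B_LB_L^\top .
$$

The operator $H_L$ is almost surely trace class. For a fixed target with $c=\Sigma_0^{1/2}\bar w\in\ell^2$, gradient flow on the readout has loss $\mathcal L_L(t)=c^\top e^{-2tH_L}c$.

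### B. Scaling Laws in $t$

Define

$$
\boxed{\beta=\frac{\alpha_0}{\alpha_0+\sum_{\ell=1}^L(\alpha_\ell-1)},}\qquad
\chi=C_{\alpha_0}\prod_{\ell=0}^LC_{\alpha_\ell}^{-\beta},\qquad C_\alpha=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}.
$$

Let $\mathrm{ML}_\beta(z)=\sum_{n\ge0}z^n/\Gamma(1+\beta n)$ be the Mittag-Leffler function.

**Theorem 4.** *In this model, as $t\to\infty$,*

$$
\sup_k\,\mathbb E\Big|(e^{-tH_L})_{kk}-\mathrm{ML}_\beta(-\eta_kt^\beta/\chi)\Big|\to0 .
$$

*If $c_k^2\sim k^{-1-2\alpha_0r}$ with $0<r<1/2$, then almost surely*

$$
\mathcal L_L(t)\sim\frac{\pi\,\chi^{2r}}{\alpha_0\sin(2\pi r)\,\Gamma(1-2r\beta)}\,(2t)^{-2r\beta}.
$$

*If $0<\|\bar w\|<\infty$, then almost surely*

$$
\mathcal L_L(t)\sim\frac{\chi\,\|\bar w\|^2}{\Gamma(1-\beta)}\,(2t)^{-\beta}.
$$

*Proof.* Appendix B shows that, as $\lambda\to0$,

$$
c^\top\lambda(H_L+\lambda)^{-1}c\sim\sum_kc_k^2\,\frac{\kappa}{\kappa+\eta_k},\qquad\kappa=\chi\lambda^\beta.\tag{14}
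$$

This holds almost surely for fixed $c$, and in probability for deterministic $c$ depending on $\lambda$.

Take $c=e_k$ along any sequence with $t\to\infty$ and $\eta_kt^\beta/\chi\to z\in[0,\infty]$. By (14), the Laplace transform of $u\mapsto(e^{-tuH_L})_{kk}$ at $x>0$ tends in probability to $x^{\beta-1}/(x^\beta+z)$. This is the transform of $\mathrm{ML}_\beta(-zu^\beta)$, read as zero when $z=\infty$. The functions are monotone and bounded, so they converge at $u=1$. Compactness of $[0,\infty]$ gives the first claim.

The left side of (14) equals $\lambda\int_0^\infty e^{-\lambda t}\mathcal L_L(t/2)\,dt$. The right side is asymptotic to $\pi\kappa^{2r}/(\alpha_0\sin 2\pi r)$ in the first case and to $\kappa\|\bar w\|^2$ in the second. For a monotone function, such a transform behaving as $A\lambda^\varrho$ with $0<\varrho<1$ implies the asymptotic $At^{-\varrho}/\Gamma(1-\varrho)$ (Bingham et al., 1987, Theorems 1.7.1 and 1.7.2). ∎

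The clock with exponent $\chi\lambda^\beta$ is an inverse stable subordinator. It replaces the time derivative by a fractional derivative of order $\beta$ (Baeumer and Meerschaert, 2001), so the mean dynamics at late times is a **fractional gradient flow**.

Without the random layers the loss decays as $t^{-2r}$ for every source exponent $r>0$. With them, the exponent is $2r\beta$ for $r<1/2$ and $\beta$ for $r>1/2$. In the second case the loss is dominated by the event that the clock enters a long pause almost at once. The target then enters only through its norm.

## VII. Conclusion

For gradient flow in Gaussian linear models, the renormalized ridge specifies a random change of time. This explains why ridge regression keeps its form under renormalization while early stopping does not. It also gives the flow in the dataset size a direction and two endpoints, with ridge regression as the limit of scarce data.

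Several questions remain. We have not proved the convex ordering at finite size, and Theorem 2 carries no rate. Corollary 2 concerns averaged iterates, and we do not know whether the optimally stopped last iterate always improves with more data. The sign symmetry behind (3) uses Gaussian covariates, and it would be useful to know how much of the positivity survives without them.

## Appendix A: Convergence to the Common Clock

We prove Theorem 2. Fix any sequence of modes $i=i(P)\ge0$ and write $\kappa=\kappa_p$. "Bounded moments" means that each fixed moment is bounded for large $P$. In Steps 1–3, $\lambda>0$ is fixed.

**1. Moment bounds.** Choose $A$ so that the left side of (6) at $\kappa=A$ is eventually at most $1/4$. At most $P/2$ eigenvalues then exceed $A$, and the others sum to at most $AP/2$. Let $g'$ be the projection of $g_0$ orthogonal to all $g_j$ with $\eta_j>A$. The Cauchy–Schwarz inequality gives

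$$
\kappa_0(\lambda)\le\frac P{\|g'\|^2}\Big(\lambda+\frac1P\sum_{\eta_j\le A}\eta_j\frac{(g_j\cdot g')^2}{\|g'\|^2}\Big).
$$

Here $\|g'\|^2$ is chi-squared with at least $P/2$ degrees of freedom, and each ratio in the sum is $\chi^2_1$. So $\kappa_0(\lambda)$ has bounded moments. Since $K_i\le K$, it stochastically dominates every $\kappa_i(\lambda)$.

**2. The renormalized ridge.** Put $q_j=1/\kappa_j(\lambda)$ and $q=P^{-1}\operatorname{Tr}(K+\lambda)^{-1}$. The Gaussian variance formula and interlacing give $\|q_j-q\|_{L^2}\le3/(\lambda\sqrt P)$. By Jensen's inequality $1/q\le\mathbb E[\kappa_0\mid K]$, so $1/q$ has bounded moments. Taking the trace of $(K+\lambda)(K+\lambda)^{-1}$ yields

$$
1=\lambda q+\frac1P\sum_j\frac{\eta_jq_j}{1+\eta_jq_j}.
$$

Replacing $q_j$ by $q$ changes the $j$th summand by at most $\frac{\eta_j}{1+\eta_j}(1+1/q)|q_j-q|$. The total error is $O(P^{-1/2})$ in $L^1$. After this replacement the right side has slope at least $\lambda$ in $q$, and by (6) and (7) its value at $1/\kappa(\lambda)$ tends to $1$. Hence $q\to1/\kappa(\lambda)$. By Step 1, $\kappa_i(\lambda)\to\kappa(\lambda)$ in every $L^m$.

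**3. The pause measure.** Let $G=(X_{-i}^\top X_{-i}/P+\lambda)^{-1}$, and let $\Sigma_{-i}$ be $\Sigma$ with $\eta_i$ set to zero. Append a fresh row $x\sim\mathcal N(0,\Sigma_{-i})$ to $X_{-i}$, and let $K^+$ be the resulting Gram matrix divided by $P$. The Schur complement formula gives

$$
\zeta:=\frac1{[(K^++\lambda)^{-1}]_{P+1,P+1}}=\lambda+\frac\lambda P\,x^\top Gx .
$$

The law of $K^+$ is orthogonally invariant, so $\zeta$ has the law of $\|g\|^2/g^\top(K^++\lambda)^{-1}g$ for an independent standard Gaussian $g$. Steps 1 and 2 apply to $K^+$, and show that $\zeta\to\kappa(\lambda)$ in every $L^m$.

The same is then true of $\mathbb E[\zeta\mid X_{-i}]=\lambda+\lambda P^{-1}\operatorname{Tr}\Sigma_{-i}G$. This function is positive, increasing and concave in $\lambda$. Its derivative therefore converges in probability and has bounded moments. Explicitly,

$$
\sum_aw_a\to\kappa'(\lambda)-1,\qquad w_a=\frac{x_a\,v_a^\top\Sigma v_a}{P(x_a+\lambda)^2}.
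$$

Also,

$$
2\lambda^2\sum_aw_a^2\le\frac{2\lambda^2}{P^2}\operatorname{Tr}(\Sigma_{-i}G)^2=\operatorname{Var}(\zeta\mid X_{-i})\to0\quad\text{in }L^1.
$$

Consequently $\int(x+\lambda)^{-2}W_i(dx)=\sum_aw_a\xi_a^2$ tends in probability to $\kappa'(\lambda)-1$, with bounded moments.

**4. Passing to the limit.** Consider the finite measures on the compact interval $[0,\infty]$

$$
\bar\rho_i(dy)=\frac{1+\eta_i}{1+y}\,\rho_i(dy),\qquad\bar W_i(dx)=\frac{W_i(dx)}{(1+x)^2}.
$$

Their masses have bounded moments, since that of $\bar\rho_i$ is at most $1+\kappa_i(1)$ by (2). Pass to a subsequence on which $\eta_i\to\eta\in[0,\infty]$.

The functions $(1+y)/(\lambda+y)$ span a dense subspace of $C[0,\infty]$, as do their squares, by uniqueness of Stieltjes transforms. Steps 2 and 3 therefore give weak convergence in probability to deterministic measures satisfying

$$
\int\frac{1+y}{\lambda+y}\,d\bar\rho^{\,\eta}=\frac{(1+\eta)\,\kappa(\lambda)}{\lambda\,(\eta+\kappa(\lambda))},\qquad
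\int\Big(\frac{1+x}{\lambda+x}\Big)^2d\bar W=\kappa'(\lambda)-1 .
$$

The measure $\bar\rho^{\,\eta}$ exists for every $\eta$, because adjoining one mode does not affect (6). It is weakly continuous in $\eta\in[0,\infty]$.

As $\lambda\to\infty$, both $\kappa/\lambda$ and $\kappa'$ tend to $1$. Thus $\bar W$ has no atom at infinity, and neither does $\bar\rho^{\,\eta}$ for finite $\eta$. Comparing with $\kappa'(\lambda)-1=\int_{(0,\infty)}ue^{-\lambda u}\Lambda(du)$ identifies the pause density as $\psi(u)=\int e^{-xu}(1+x)^2\,\bar W(dx)$.

Multiplied by $(1+\eta_i)^2$, expression (4) equals

$$
\Big(\int(1+y)e^{-ty}d\bar\rho_i\Big)^2+\int\Big(\int k(x,y)\,\bar\rho_i(dy)\Big)^2\bar W_i(dx),
$$

where $k(x,y)=(1+x)(1+y)(e^{-ty}-e^{-tx})/(x-y)$. This kernel extends continuously to $[0,\infty]^2$, so the functional is weakly continuous. The moment bounds give convergence in $L^1$. Since the sequence of modes was arbitrary,

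$$
\sup_i(1+\eta_i)\,\mathbb E\big|h_i(t)-\mathbb Ee^{-\eta_i\tau_t}\big|\to0,\qquad
\sup_i(1+\eta_i)^2\Big|\int e^{-2\eta_is}\,(M_t^{(i)}-M_t)(ds)\Big|\to0 .
$$

Finally, $r_t=\Lambda((t,\infty])$ is positive. Indeed $\Lambda\ne0$, and $\psi$ is either zero or everywhere positive. The clock $\tau_t$ cannot pass the first pause longer than $t$, so $\mathbb Ee^{-\eta\tau_t}\ge r_t/(r_t+\eta)$. Both estimates are therefore relative ones. Summing against the weights $\mu_i\ge0$ proves the theorem. ∎

## Appendix B: Renormalization by a Power-Law Layer

Write $D_A(x)=\operatorname{Tr}A(A+x)^{-1}$.

**Lemma 3.** *Let $A,B$ be positive diagonal operators with decreasing entries $a_i\sim a_\circ i^{-\alpha}$ and $b_j\sim b_\circ j^{-\alpha'}$, where $\alpha,\alpha'>1$. Let $H=A^{1/2}ZBZ^\top A^{1/2}$ for a standard Gaussian array $Z$. Define $n,a,b$ by*

$$
D_A(a)=D_B(b)=n,\qquad\lambda=nab .
$$

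*As $\lambda\to0$, almost surely $D_H(\lambda)\sim n$. Moreover $c^\top\lambda(H+\lambda)^{-1}c\sim c^\top a(A+a)^{-1}c$, almost surely for fixed $c\neq0$ and in probability for deterministic $c=c(\lambda)\neq0$.*

*Proof.* The product $nab$ decreases from $\infty$ to $0$ as $n$ increases, so the definition is meaningful. With $m=\lceil n\rceil$, we have $a\asymp a_m$, $b\asymp b_m$ and $\sum_{j>m}b_j\asymp nb$. We write $\Xi\lesssim\delta$, or $\Xi=O_*(\delta)$, if every fixed moment of $\Xi/\delta$ is bounded as $\lambda\to0$, uniformly in all indices.

Put $G=\lambda(H+\lambda)^{-1}$ and $R=(B^{-1}+Z^\top AZ/\lambda)^{-1}$. Superscripts on $R$ denote deletion of rows $z_i$ of $Z$. Exchanging the roles of rows and columns turns $R$ into $R'=A^{1/2}GA^{1/2}$, so every bound has a symmetric counterpart.

*A priori bounds.* Take $2m$ undeleted rows among the first $2m+2$. Split their columns into a block $Z_{\le}$ with indices at most $m$ and a tail $Z_>$. Standard Gaussian estimates (Halko et al., 2011, Sec. 10.1) give $s_{\min}(Z_\le)^{-1}\lesssim n^{-1/2}$ and $\|Z_>B_>^{1/2}\|\lesssim\sqrt{nb}$.

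Suppose $v^\top(R^{(ik)})^{-1}v\le1$. Then $\|B^{-1/2}v\|\le1$ and $\|Z_\le v_\le+Z_>v_>\|^2\le\lambda/a_{2m+2}\le Cnb$. It follows that $\|v_>\|^2\le b_m$ and $\|v_\le\|^2\lesssim b$, uniformly in $v$. Since $R\le R^{(i)}\le R^{(ik)}\le B$, each of these three resolvents has

$$
\|\cdot\|\lesssim b,\qquad\operatorname{Tr}\lesssim nb,\qquad\|\cdot\|_F\lesssim\sqrt n\,b .
$$

By symmetry $a_iG_{ii}\le\|R'\|\lesssim a$. Together with $G_{ii}\le1$, this gives $G_{ii}\lesssim\omega_i:=a/(a+a_i)$.

*Diagonal entries.* Set $x=\operatorname{Tr}R/(nb)$ and $x_i=z_i^\top R^{(i)}z_i/(nb)$, and define $x',x_j'$ symmetrically. The Frobenius bound and rank-one interlacing give $x_i-x\lesssim n^{-1/2}$. Schur complements give

$$
G_{ii}=\frac a{a+a_ix_i},\qquad x'=\frac1n\sum_i\frac{a_i}{a+a_ix_i},\qquad x=\frac1n\sum_j\frac{b_j}{b+b_jx_j'}.
$$

Keeping the terms $j\le m$ and using Jensen's inequality shows that $1/x\le C+m^{-1}\sum_{j\le m}x_j'\lesssim1$. Likewise $1/x'\lesssim1$. Therefore

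$$
\Big|G_{ii}-\frac a{a+a_ix}\Big|\le G_{ii}\frac{|x_i-x|}{x}\lesssim n^{-1/2}\omega_i.\tag{15}
$$

Sum these estimates, using $1-G_{ii}=a_ix_iG_{ii}/a$. We find that each of

$$
D_A(a/x)/n,\qquad D_B(b/x')/n,\qquad D_H(\lambda)/n
$$

equals $xx'+O_*(n^{-1/2})$.

Let $\lambda\to0$ along a sequence decreasing at least geometrically. By the Borel–Cantelli lemma, these errors are almost surely $O(n^{-1/3})$, and $x,x'=n^{o(1)}$. The power-law asymptotics of $D_A$ and $D_B$ then give

$$
xx'\sim x^{1/\alpha}\sim (x')^{1/\alpha'}.
$$

In logarithms this is a linear system with determinant $(1-1/\alpha)(1-1/\alpha')-1\ne0$. Hence $x,x'\to1$.

*Off-diagonal entries.* Inverting the $2\times2$ Schur complement gives

$$
|G_{ik}|\le G_{ii}G_{kk}\sqrt{a_ia_k}\,\frac{|z_i^\top R^{(ik)}z_k|}{\lambda}\lesssim n^{-1/2}\sqrt{\omega_i\omega_k}.
$$

Sign changes of rows show that the $G_{ik}$ with $i<k$ are orthogonal in $L^2$. The off-diagonal part of $c^\top Gc$ thus has $L^2$ norm at most $Cn^{-1/2}\sum_ic_i^2\omega_i$.

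Together with (15), this proves both asymptotics almost surely along the chosen sequence, even when $c$ varies. Convergence in probability follows by taking subsequences. For fixed $c$, both sides of each asymptotic are monotone in $\lambda$. Geometric sequences with ratios tending to one then give the full almost sure limit. ∎

To prove (14), condition on the first $\ell-1$ layers and use the singular vectors of $B_{\ell-1}$. In that basis $H_\ell$ has the form in Lemma 3, with $A=H_{\ell-1}$, $B=\Sigma_\ell$ and $H_0=\Sigma_0$. Any component of $c$ in the kernel of $H_{\ell-1}$ contributes equally to both sides.

The lemma shows that $D_{H_\ell}$ is asymptotic to a power. By the Tauberian theorem for Stieltjes transforms (Bingham et al., 1987, Theorem 1.7.4), so are the eigenvalues of $H_\ell$, which allows the induction to continue.

At each layer, $D_{\Sigma_\ell}(b)=n$ gives $b\sim C_{\alpha_\ell}n^{-\alpha_\ell}$. We may replace each intermediate ridge by its deterministic asymptotic, because a relative change of $o(1)$ in the ridge changes the quadratic forms by a relative $o(1)$. Combining the layers,

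$$
\kappa\sim C_{\alpha_0}n^{-\alpha_0},\qquad\lambda\sim\kappa\prod_{\ell=1}^LC_{\alpha_\ell}\,n^{1-\alpha_\ell}.
$$

Eliminating $n$ gives $\kappa\sim\chi\lambda^\beta$, which is (14).
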